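\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE Sterile mosquito releases from a fixed set:\\ a geometric threshold for eradicating an outbreak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complete four-compartment model of the sterile insect technique is considered in $\R^N$, with diffusing adults, no Allee effect, and sterile males that die faster than wild adults. The wild population starts with compact support, and releases are confined to a set $\omega$. We compare $\rho=\limsup_{|x|\to\infty}\dist(x,\omega)/|x|$ with the ratio $\ell_s/\ell_*$ of two explicit dispersal lengths, one sterile and one wild. If $\rho<\ell_s/\ell_*$, a sampled feedback with large enough gain eradicates the population exponentially with a finite total release. If $\rho>\ell_s/\ell_*$, no bounded release and no finite total release eradicates any outbreak, however small. The latter statement holds for every release set when females disperse at least as far as wild males, and without that condition when $\rho$ is attained along a ray. For sets of the second kind, which include bounded sets and star-shaped road networks, we also determine the critical exponential rate of decay or growth of the releases. Below that rate the invasion is not even slowed along the ray.
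\end{abstract}

\section{Introduction}
The sterile insect technique (SIT) suppresses a mosquito population by making most females mate with sterilized males. When space is ignored, its feedback theory is well developed. Cristofaro and Rossi \cite{CR} stabilized extinction in a reduced model by a non-negative backstepping law that uses finitely many sterile males in total. Feedback laws for the complete model of \cite{SBD} are given in \cite{AAC}, robust designs in \cite{Bliman}, and laws based on sampled measurements in \cite{BCDV}. Diffusion is among the questions left open in \cite{CR}.

Diffusion raises a basic difficulty. Sterile males can be released only at accessible places and, under the standing assumption of \cite{CR}, they die sooner than wild adults. Meanwhile, by the hair-trigger effect \cite{AW}, an arbitrarily small population out of their reach can restart the invasion. Earlier works deal with this in three ways. Some take a bounded habitat: see \cite{LZ} for releases at the ends of an interval, \cite{BNV} for an inaccessible patch, and \cite{AAC2} for a backstepping law acting on the whole domain. Some use an Allee effect, which allows a barrier of finite width to block a front \cite{AEV}. The works closest to ours, \cite{LN} on the line and \cite{ALNV} in the plane, cover the model studied here with equal diffusivities. They push back an established population by a moving release whose exponential tail covers the entire cleared region. To our knowledge, it was not known from which fixed sets a population in an unbounded habitat can be eradicated.

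We answer this question for compactly supported outbreaks. Let $\ell_F,\ell_M,\ell_s$ be the dispersal lengths of females, wild males and sterile males, and suppose first that $\ell_F\geq\ell_M$. Eradication from $\omega$ with a finite total release is possible if
\begin{equation}\label{eq:intro}
\limsup_{|x|\to\infty}\frac{\dist(x,\omega)}{|x|}<\frac{\ell_s}{\ell_F},
\end{equation}
and impossible under the opposite strict inequality. This threshold does not involve the fecundity, the environmental capacity, the mating competitiveness or the size of the outbreak. It allows untreated regions of infinite depth.

When the upper limit in \eqref{eq:intro} is attained along a ray, we remove the condition $\ell_F\geq\ell_M$, replacing $\ell_F$ by an explicit length $\ell_*$. For such sets we also compute the infimum $\alpha^*$ of the exponents $\alpha$ for which releases of size $O(e^{\alpha t})$ can eradicate. Every exponent above $\alpha^*$ is achieved by a feedback driven by periodic readings of one trap. The borderline cases of equality are not treated.

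The main idea for eradication is to make the sterile males outnumber the \emph{aquatic phase}, rather than the wild males. This also works in some cases where wild males fly too far to be outnumbered. For the converse, we follow a very small wild population along a path on which sterile males are rarer still. The use of Legendre transforms for exponentially small densities goes back to \cite{Freidlin,ES}, and the iteration of truncated linear problems to \cite{Weinberger}. Invasions driven by a far tail are known in other systems \cite{HS,GL}.

Section~\ref{sec:model} sets up the model and defines $\alpha^*$. The feedback is analyzed in Section~\ref{sec:control}. Section~\ref{sec:limits} proves the converse and collects the main result, Theorem~\ref{teo:main}. An example is given in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Spatial population modeling}\label{sec:model}
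Let $E,M,F,M_s$ be the densities of the aquatic phase, wild males, fertilized females and sterile males. For $t>0$ and $x\in\R^N$, $N\geq1$, they satisfy
\begin{equation}\label{eq:model}
\begin{array}{l}
\partial_tE=\beta F\left(1-\frac{E}{k(x)}\right)-aE,\smallskip\\
\partial_tM-d_M\Delta M=mE-\delta_MM,\smallskip\\
\partial_tF-d_F\Delta F=bE\,\Pi-\delta_FF,\qquad \Pi:=\dfrac{M}{M+\gamma_sM_s},\smallskip\\
\partial_tM_s-d_s\Delta M_s=u-\delta_sM_s,
\end{array}
\end{equation}
with $\Pi:=0$ where $M=0$. All the constants are positive, and
\begin{itemize}
\item $\beta$ is the oviposition rate and $\gamma_s$ the competitiveness of sterile males;
\item $a=\nu_E+\delta_E$, $b=\nu\nu_E$ and $m=(1-\nu)\nu_E$, where $\nu_E$ is the hatching rate, $\delta_E$ the aquatic death rate and $\nu\in(0,1)$ the proportion of females;
\item $d_j$, $\delta_j$ and $\ell_j:=\sqrt{d_j/\delta_j}$ are the diffusivity, the death rate and the \emph{dispersal length} of class $j\in\{M,F,s\}$;
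\item the capacity $k$ is measurable, with $0<k_-\leq k(x)\leq k_+<\infty$.
\end{itemize}
The assumption of \cite{CR} is in force throughout the paper.
\begin{ass}\label{ass:1}
$\delta_s>\max\{\delta_F,\delta_M\}$ and $R_0:=\beta b/(a\delta_F)>1$.
\end{ass}

The \emph{release set} $\omega$ is any non-empty union of open balls of a common radius. A \emph{control} is a measurable function $u\geq0$ that vanishes for $x\notin\omega$ and is bounded on $[0,T]\times\R^N$ for each $T$. We take $M_s(0)=0$ and write $X=(E,M,F)$. An \emph{outbreak} is a non-negative, bounded, measurable, compactly supported initial datum $X_0=(E_0,M_0,F_0)$ with $E_0\leq k$ and $\int(E_0+F_0)>0$.

Solutions are non-negative mild solutions, bounded on bounded time intervals, with $E\leq k$. One exists: given $M_s$, the maps $F\mapsto E\mapsto M$ and $(E,M)\mapsto F$ defined by \eqref{eq:model} are monotone and bounded, so their iteration from $F=0$ converges. Our results hold for every solution, and uniqueness is not needed. Since $E\leq k_+$, $X$ is globally bounded. Moreover $E\geq e^{-at}E_0$, so $\Pi>0$ for $t>0$ if $\int E_0>0$. Hence, for any outbreak, $F(t,\cdot)$ is continuous and positive for $t>0$.

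We use comparison only for linear cooperative systems with bounded coefficients, where it follows from Duhamel's formula and Gronwall's lemma. We set $\|\cdot\|:=\|\cdot\|_{1}+\|\cdot\|_{\infty}$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{deff}
A control \emph{eradicates} an outbreak if $\|F(t)\|_\infty\to0$ as $t\to\infty$. It does so \emph{exponentially} if $\|X(t)\|\leq Ce^{-ct}$. It has \emph{order} $\alpha\in\R$ if $u(t,x)\leq Ce^{\alpha t}$. Its \emph{total release} is $\int_0^\infty\!\!\int u$, and its \emph{production} is
$$P(u):=\sup_{t\geq0}\int_t^{t+1}\!\!\int_{\R^N}u\ \leq\int_0^\infty\!\!\int_{\R^N}u.$$
The \emph{critical exponent} of an outbreak is the infimum of the orders of the controls that eradicate it.
\end{deff}

The geometry of $\omega$ enters through
$$
\rho:=\limsup_{|x|\to\infty}\frac{\dist(x,\omega)}{|x|},\qquad
\rho_\xi:=\liminf_{r\to\infty}\frac{\dist(r\xi,\omega)}{r}\quad(|\xi|=1),
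$$
which satisfy $0\leq\rho_\xi\leq\rho\leq1$. We call $\omega$ \emph{regular} if $\rho_\xi=\rho$ for some $\xi$. Any set at finite Hausdorff distance from a closed cone is regular. In particular bounded sets are regular, with $\rho=1$.

We now construct the candidate for the critical exponent. For $p\in\R$ let
$$H_F(p):=d_Fp^2-\delta_F,\quad H_M(p):=d_Mp^2-\delta_M,\quad H_0:=\max\{-a,H_F,H_M\}.$$
Thus $H_0(p)$ is the growth rate of a small profile $e^{-px\cdot\xi}$ when $\Pi=0$. When $\Pi=1$, the pair $(E,F)$ grows at the rate $H_1(p)$, the larger root of
$$(H_1+a)(H_1-H_F(p))=\beta b.$$
This is the top eigenvalue of the symmetric matrix with diagonal $(-a,H_F(p))$ and off-diagonal entries $\sqrt{\beta b}$. Therefore
\begin{equation}\label{eq:rayleigh}
H_1(p)=\max_{0\leq\sigma\leq1}\Big\{\sigma H_F(p)-(1-\sigma)a+2\sqrt{\beta b\,\sigma(1-\sigma)}\Big\}.
\end{equation}
The maximizer $\sigma$ is unique and lies in $(0,1)$, and $H_1'(p)=2d_Fp\sigma$. Since $R_0>1$ we have $H_1(0)>0$. The linear spreading speed of the uncontrolled population is
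$$c^*:=\min_{p>0}H_1(p)/p>0.$$

Let $H$ be the \emph{convex envelope} of $\min\{H_0,H_1\}$ on $\R$. The functions $H_0,H_1,H$ are even, convex and superlinear, and
\begin{equation}\label{eq:sandwich}
\max\{-a,H_F\}\leq H\leq H_0,\qquad H(0)=H_0(0)=-\lambda_0,
\end{equation}
where $\lambda_0:=\min\{a,\delta_F,\delta_M\}$. For $v\geq0$ put $L_j(v):=\sup_{p\geq0}\{pv-H_j(p)\}$, $j=0,1$. By Legendre duality,
\begin{equation}\label{eq:dual}
H(p)=\sup_{v\geq0}\{pv-L(v)\}\quad\text{for }p\geq0,\qquad L:=\max\{L_0,L_1\}.
\end{equation}
Finally, for $p\geq0$, $r\geq0$ and $\alpha>-\delta_s$, define
$$G(p):=\min\{H(p),c^*p\},\qquad \mu_r(\alpha):=r\sqrt{(\delta_s+\alpha)/d_s}.$$

\begin{prop}\label{prop:alpha}
\begin{enumerate}[i)]
\item For $\theta\geq1$ and $\delta\geq\max\{\delta_F,\delta_M\}$ one has
\begin{equation}\label{eq:scaling}
H(\theta p)+\delta\leq\theta^2(H(p)+\delta).
\end{equation}
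\item For each $r\geq0$ the equation
\begin{equation}\label{eq:alpha}
\alpha=G(\mu_r(\alpha))
\end{equation}
has a unique root $\alpha^*(r)>-\delta_s$, and $\alpha-G(\mu_r(\alpha))$ has the sign of $\alpha-\alpha^*(r)$. The function $\alpha^*$ is non-decreasing, and $\alpha^*(0)=-\lambda_0$.
\item $H$ has a unique positive zero, denoted $1/\ell_*$, and $\ell_F\leq\ell_*\leq\max\{\ell_F,\ell_M\}$. The number $\alpha^*(r)$ has the sign of $r\ell_*-\ell_s$.
\end{enumerate}
\end{prop}
\begin{proof}
i) Inequality \eqref{eq:scaling} holds for $H_F$ and $H_M$. It then holds for $H_0$, because $-a+\delta\leq H_0(p)+\delta$ and $H_0+\delta\geq0$. It holds for $H_1$ because, by \eqref{eq:rayleigh},
$$H_1(\theta p)\leq H_1(p)+(\theta^2-1)d_Fp^2,\qquad d_Fp^2\leq H_1(p)+\delta.$$
Hence the convex function $\theta^{-2}(H(\theta\,\cdot)+\delta)-\delta$ lies below $H_0$ and $H_1$, and so below $H$.

ii) Take $\delta=\max\{\delta_F,\delta_M\}$. The function $c^*p$ also satisfies \eqref{eq:scaling} for $p\geq0$, and thus so does $G$. Therefore $(G(rs)+\delta)/s^2$ is non-increasing in $s>0$. Since $\delta_s>\delta$, the continuous function $(G(rs)+\delta_s)/(d_ss^2)$ decreases strictly, from $+\infty$ to $0$. Setting $d_ss^2=\delta_s+\alpha$ gives the root and the sign property. The other claims follow because $G$ is non-decreasing and $G(0)=-\lambda_0$.

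iii) The first claims follow from convexity and \eqref{eq:sandwich}. By ii) with $\alpha=0$, $\alpha^*(r)$ has the sign of $G(r/\ell_s)$, which is that of $H(r/\ell_s)$.
\end{proof}

\begin{remark}
If $\ell_F\geq\ell_M$ then $\ell_*=\ell_F$. If $\ell_M>\ell_F$, the natural guess $\ell_*=\ell_M$ can be wrong. Indeed $H(0)=-\lambda_0$, and $H(1/\ell_F)\leq H_1(1/\ell_F)$, a number independent of $d_F$. By convexity, $\ell_*\to0$ as $d_F\to0$ with $\ell_M$ fixed. Wild males that escape matter only where there are females to fertilize.
\end{remark}

\section{Feedback control}\label{sec:control}
Fix any sampling period $\tau>0$. A trap is described by a bounded, compactly supported weight $\varphi\geq0$ with $\int\varphi>0$, and its readings are
$$y_n:=\int\varphi(x)\,(M+F)(n\tau,x)\,dx.$$
With $w(x):=(1+|x|)^{-N-1}\mathbf 1_\omega(x)$ and a gain $\kappa>0$, we use the non-negative law
\begin{equation}\label{eq:feedback}
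z_0=0,\quad z_n=e^{\alpha\tau}z_{n-1}+\kappa y_n,\qquad u(t,x)=z_nw(x)\ \text{ for }n\tau\leq t<(n+1)\tau.
\end{equation}
The memory term keeps the releases from decaying faster than $e^{\alpha t}$ once the trap is nearly empty.

In this section the outbreak is supported in the ball $B_R$, and we write
$$v=v(t,x):=(|x|-R)_+/t.$$
We first estimate how far the sterile males reach.

\begin{lemma}\label{lem:Mslow}
Let $\alpha>-\delta_s$, $\rho'>\rho$ and $\eps>0$. Put $D:=d_s/\rho'^2$ and $\mu:=\mu_{\rho'}(\alpha)$, so that $D\mu^2=\delta_s+\alpha$. Define
\begin{equation}\label{eq:S}
S(v):=pv-Dp^2+\delta_s\quad\text{with}\quad p=\max\{\mu,v/(2D)\}.
\end{equation}
There are $T_0\geq1$ and $c>0$ such that, for any $A>0$, the bound $u\geq Ae^{\alpha t}w$ for $t\geq\tau$ implies
$$M_s(t,x)\geq cA\,e^{-t(S(v)+\eps)}\qquad\forall t\geq T_0,\ x\in\R^N.$$
\end{lemma}
\begin{proof}
Fix $\rho''\in(\rho,\rho')$ and let $r:=(|x|-R)_+=vt$. By the definition of $\rho$, for each $x$ the set $\omega$ contains a ball of fixed radius whose points $y$ satisfy
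$$|x-y|^2\leq\rho''^2r^2+C,\qquad w(y)\geq c(1+r)^{-N-1}.$$
For $t\geq\tau+2$ put $\sigma:=\min\{1,v/(2D\mu)\}$ and $s:=1+\sigma(t-\tau-2)$. Then
$$1\leq s\leq t-\tau-1,\qquad \sigma(t-\tau-1)\leq s\leq1+\sigma t.$$
In Duhamel's formula, keep only the males released in that ball whose age lies in $[s,s+1]$. This gives
$$M_s(t,x)\geq\frac{cA}{(1+r)^{N+1}t^{N/2}}\exp\Big(\alpha t-D\mu^2\sigma t-\frac{\rho''^2r^2}{4d_ss}\Big).$$
If $r=0$ we are done, as $\sigma=0$ and $S(0)=-\alpha$. Let $r>0$. Since $1+r\leq(1+t)(1+r^2/t)$, for any $\eps'>0$ we have $(1+r)^{N+1}t^{N/2}\leq Ce^{\eps t+\eps'r^2/t}$. For $\eps'$ small and $t\geq T_0$ large, independently of $x$,
$$\frac{\rho''^2r^2}{4d_ss}+\eps'\frac{r^2}{t}\leq\frac{r^2}{4D\sigma t}.$$
It remains to note that $-\alpha+D\mu^2\sigma+v^2/(4D\sigma)=S(v)$. Indeed both sides equal $\mu v-\alpha$ if $v\leq2D\mu$, and $\delta_s+v^2/(4D)$ otherwise.
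\end{proof}

Next come two bounds on the wild population. The first is always valid. The second holds as long as the sterile males dominate the aquatic phase.

\begin{lemma}\label{lem:up}
\begin{enumerate}[i)]
\item For every control, $E(t,x)\leq C\|X_0\|_\infty e^{-tL_1(v)}$.
\item Let $\eps>0$, $\Theta:=\beta bm/(\gamma_s\eps^3)$ and $T\geq T_0\geq1$. If $M_s\geq\Theta E$ on $(T_0,T]\times\R^N$, then
$$\max\{E,M,F\}(t,x)\leq C\|X_0\|_\infty e^{-t(L_0(v)-\eps)}\qquad\text{for }0<t\leq T+1.$$
\end{enumerate}
The constants do not depend on $T$, $u$ or $X_0$.
\end{lemma}
\begin{proof}
For $p\geq0$ and $|\xi|=1$ let $\Phi(x):=\|X_0\|_\infty e^{-p(x\cdot\xi-R)}$. It dominates each component of $X_0$.

i) Replacing $1-E/k$ and $\Pi$ by $1$ in the equations for $E$ and $F$ gives a linear cooperative system, of which $(E,F)$ is a subsolution. A solution with larger initial datum is
$$\max\{1,\beta/a\}\,\Big(1,\frac{H_1(p)+a}{\beta}\Big)\,e^{H_1(p)t}\Phi(x).$$
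Compare the first components. Then take $\xi=x/|x|$ and optimize in $p$ if $|x|>R$, and take $p=0$ otherwise.

ii) For $t\in(T_0,T]$ the hypothesis gives
\begin{equation}\label{eq:key}
bE\,\Pi\leq\frac{b}{\gamma_s\Theta}M=\frac{\eps^3}{\beta m}M.
\end{equation}
At other times we use $bE\Pi\leq bE$. Together with $\partial_tE\leq\beta F-aE$, these bounds make $X$ a subsolution of a linear cooperative system. Let $g(t)$ be $\beta b/\eps$ times the measure of $[0,t]\setminus(T_0,T]$, and set
$$(\bar E,\bar M,\bar F):=\max\Big\{1,\frac\eps m,\frac\beta\eps\Big\}\,\Big(1,\frac m\eps,\frac\eps\beta\Big)\,e^{(H_0(p)+\eps)t+g(t)}\Phi(x).$$
By the definition of $H_0$,
\begin{align*}
(\partial_t+a)\bar E&\geq\eps\bar E=\beta\bar F,\\
(\partial_t-d_M\Delta+\delta_M)\bar M&\geq\eps\bar M=m\bar E,\\
(\partial_t-d_F\Delta+\delta_F)\bar F&\geq(\eps+g')\bar F=\frac{\eps^3}{\beta m}\bar M+b\bar E\,\mathbf 1_{\{t\notin(T_0,T]\}}.
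\end{align*}
This is therefore a supersolution, and it lies above $X_0$ at $t=0$. For $t\leq T+1$ we have $g(t)\leq\beta b(T_0+1)/\eps$. We conclude by optimizing as in i).
\end{proof}

\begin{theo}\label{teo:feedback}
Let $\omega$ be any release set, $\alpha>\alpha^*(\rho)$ and $R>0$. There is $C_0>0$ with the following property. For every outbreak supported in $B_R$ and every gain $\kappa\geq C_0\|X_0\|_\infty/\|X_0\|_1$, the feedback \eqref{eq:feedback} has order $\alpha$ and eradicates the outbreak exponentially. If $\alpha<0$, then
\begin{equation}\label{eq:decay}
\|X(t)\|\leq C\|X_0\|_\infty e^{\alpha t},\qquad \|u(t)\|+\|M_s(t)\|\leq C\kappa\|X_0\|_\infty e^{\alpha t},
\end{equation}
with $C$ independent of $X_0$ and $\kappa$. In that case the total release is finite.
\end{theo}
\begin{proof}
The heat kernels are bounded below on $\operatorname{supp}\varphi\times B_R$ for times in $[\tau/2,\tau]$, and $E\geq e^{-at}E_0$. Duhamel's formula thus gives $y_1\geq c\|X_0\|_1$. Since $z_n\geq e^{\alpha(n-1)\tau}\kappa y_1$, Lemma~\ref{lem:Mslow} applies with
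$$A=c\kappa\|X_0\|_1\geq cC_0\|X_0\|_\infty.$$
By Proposition~\ref{prop:alpha} we have $\alpha>G(\mu_\rho(\alpha))$, which leaves two cases.

\smallskip\noindent\emph{Case 1: $\alpha>H(\mu_\rho(\alpha))$.} This is always the case if $\alpha<0$. Choose $\rho'>\rho$ and $\eps>0$ such that $\mu=\mu_{\rho'}(\alpha)$ satisfies $H(\mu)+3\eps\leq\alpha$. For $p\geq\mu$, inequality \eqref{eq:scaling} with $\delta=\delta_s$ yields
$$H(p)+\delta_s\leq\frac{p^2}{\mu^2}\big(D\mu^2-3\eps\big)\leq Dp^2-3\eps.$$
Taking the value of $p$ in \eqref{eq:S} and using \eqref{eq:dual}, we obtain
\begin{equation}\label{eq:LS}
L(v)\geq pv-H(p)\geq S(v)+3\eps\qquad\forall v\geq0.
\end{equation}

We claim that $M_s\geq\Theta E$ on $(T_0,T]\times\R^N$ for $T=T_0,T_0+1,\dots$ The claim is empty for $T=T_0$. Suppose that it holds for some $T$. For $t\in(T_0,T+1]$, both parts of Lemma~\ref{lem:up}, then \eqref{eq:LS} and Lemma~\ref{lem:Mslow}, give
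$$E\leq C\|X_0\|_\infty e^{-t(L(v)-\eps)}\leq C\|X_0\|_\infty e^{-t(S(v)+\eps)}\leq\frac{C'}{C_0}M_s,$$
where $C'$ does not depend on $T$, $X_0$, $\kappa$ or $C_0$. The choice $C_0=C'\Theta$ closes the induction.

The bound in Lemma~\ref{lem:up}\,ii) now holds for all $t$. Take $p>0$ with $H_0(p)\leq-\lambda_0+\eps$, and use $L_0(v)\geq pv-H_0(p)$. Since $-\lambda_0\leq H(\mu)\leq\alpha-3\eps$,
$$\|X(t)\|\leq C\|X_0\|_\infty e^{(-\lambda_0+2\eps)t}\leq C\|X_0\|_\infty e^{(\alpha-\eps)t}.$$
We may assume $2\eps<\lambda_0$, so eradication is exponential. Moreover
$$z_n=\kappa\sum_{j=1}^ne^{\alpha(n-j)\tau}y_j\leq C\kappa\|X_0\|_\infty e^{\alpha n\tau}.$$
The bounds on $u$ and $M_s$ follow, because $\|w\|<\infty$ and $\alpha>-\delta_s$.

\smallskip\noindent\emph{Case 2: $\alpha>c^*\mu_\rho(\alpha)$.} Here $\alpha>0$, and $u$ has order $\alpha$ because $(y_n)$ is bounded. Choose $\rho'>\rho$, $\bar c>c^*$ and $\eps>0$ with $\bar c\mu+2\eps\leq\alpha$, where $\mu=\mu_{\rho'}(\alpha)$. Then $\bar c<\alpha/\mu<D\mu$, so $S(v)=\mu v-\alpha\leq-2\eps$ for $v\leq\bar c$. For $t\geq T_0$ and $|x|\leq R+\bar ct$ we deduce $M_s\geq ce^{\eps t}$, hence $E\Pi\leq Ce^{-\eps t}$. For $|x|>R+\bar ct$, Lemma~\ref{lem:up}\,i) gives
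$$E\Pi\leq Ce^{-p^*(|x|-R-c^*t)},$$
where $p^*>0$ satisfies $H_1(p^*)=c^*p^*$. The same lemma bounds $\|E(t)\|$ for $t\leq T_0$. Thus $\|(E\Pi)(t)\|$ decays exponentially. By \eqref{eq:model}, so do $\|F(t)\|$, $\|E(t)\|$ and $\|M(t)\|$ in turn.
\end{proof}

\section{Limits of eradication}\label{sec:limits}
We now consider arbitrary controls, whether or not they come from a feedback. Far from $\omega$, the sterile males are bounded as follows.

\begin{lemma}\label{lem:Msup}
Let $\alpha>-\delta_s$ and $0\leq q<\mu_1(\alpha)$. If $u$ has order $\alpha$, then
$$M_s(t,x)\leq Ce^{\alpha t-q\dist(x,\omega)}.$$
If $0\leq q<1/\ell_s$ and $\dist(x,\omega)\geq1$, then $M_s(t,x)\leq CP(u)e^{-q\dist(x,\omega)}$ for every control, with $C$ independent of $u$.
\end{lemma}
\begin{proof}
Let $K(s,z)$ be the fundamental solution of $\partial_t-d_s\Delta+\delta_s$. Since $(\delta_s+\alpha)s+|z|^2/(4d_ss)\geq\mu_1(\alpha)|z|$, we have
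$$e^{-\alpha s}K(s,z)\leq Ce^{-q|z|}\,s^{-N/2}e^{-c(s+|z|^2/s)}.$$
The function $s^{-N/2}e^{-c(s+|z|^2/s)}$ is integrable on $(0,\infty)\times\R^N$, and it is at most $Ce^{-cs}$ for $|z|\geq1$. Both claims follow from Duhamel's formula, taking $\alpha=0$ for the second.
\end{proof}

The wild adults obey lower bounds that no control can affect. If $Y\in\{M,F\}$ and $Y(t_0)\geq\eta$ on $B_1(x_0)$, then dropping the source term gives, for $s>0$,
\begin{equation}\label{eq:flight}
Y(t_0+s,x)\geq c\,\eta\,s^{-N/2}\exp\Big(-\delta_Ys-\frac{(|x-x_0|+1)^2}{4d_Ys}\Big).
\end{equation}

\begin{lemma}\label{lem:males}
\begin{enumerate}[i)]
\item If $F(t_0)\geq\eta$ on $B_1(x_0)$ and $\eta\leq1$, then $M(t_0+\frac34+s)\geq c\eta e^{-as}$ on $B_1(x_0)$ for all $s\geq0$. Here $c$ depends only on the parameters.
\item For any outbreak, $v\geq0$, $|\xi|=1$ and $\eps,R'>0$, there is $c>0$ such that
$$M(t,x)\geq c\,e^{-t(L_0(v)+\eps)}\qquad\text{for }t\geq4,\ |x-vt\xi|\leq R'.$$
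\end{enumerate}
\end{lemma}
\begin{proof}
i) By \eqref{eq:flight}, $F\geq c'\eta$ on $[t_0+\frac14,t_0+\frac12]\times B_1(x_0)$ for some $c'\in(0,1]$. On this set $\partial_tE\geq\beta c'\eta-(a+\beta/k_-)E$, so $E(t_0+\frac12)\geq c\eta$ on $B_1(x_0)$. Afterwards $\partial_tE\geq-aE$. Apply Duhamel's formula for $M$ over the last quarter unit of time.

ii) Choose $p\geq0$ such that $v$ is a subgradient of $H_0$ at $p$. Then
$$v=2p(\sigma_Fd_F+\sigma_Md_M),\qquad H_0(p)=-\sigma_Ea+\sigma_FH_F(p)+\sigma_MH_M(p)$$
for some non-negative weights with $\sigma_E+\sigma_F+\sigma_M=1$. Put $t':=t-\frac{15}4$ and start from $F(1)\geq c$ on $B_1(0)$. Apply \eqref{eq:flight} to $F$ for a time $1+\sigma_Ft'$, arriving in the ball $B_1(2p\sigma_Fd_Ft'\xi)$. There apply i) with $s=\sigma_Et'$. Then apply \eqref{eq:flight} to $M$ for a time $1+\sigma_Mt'$, over the remaining distance $2p\sigma_Md_Mt'+O(1)$. We get $M(t,x)\geq ct^{-N}e^{-It'}$, where
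$$I=\sigma_F(\delta_F+d_Fp^2)+\sigma_Ea+\sigma_M(\delta_M+d_Mp^2)=pv-H_0(p)=L_0(v).\qedhere$$
\end{proof}

Where wild males prevail, the females evolve almost as they would without control.

\begin{lemma}\label{lem:step}
Let $v\geq0$ and $\eps>0$. There are $T>1$, $R_1,c_1>0$ and $\theta,\eta_0\in(0,1)$, depending only on $v$, $\eps$ and the parameters, with the following property. Suppose that $F(t_0)\geq\eta$ on $B_1(x_0)$ with $0<\eta\leq\eta_0$, and that
$$\Pi\geq1-\theta\quad\text{on }Q:=[t_0+1,t_0+T]\times B_{R_1}(x_0).$$
Then $F(t_0+T)\geq\eta\,e^{-T(L_1(v)+\eps)}$ on $B_{vT+1}(x_0)$. The hypothesis on $\Pi$ is satisfied if $M_s\leq c_1\eta$ on $Q$.
\end{lemma}
\begin{proof}
We may take $(t_0,x_0)=(0,0)$. Consider the linear problem
\begin{equation}\label{eq:lin}
\partial_tY=\beta Z-aY,\quad \partial_tZ-d_F\Delta Z=bY-\delta_FZ,\quad (Y,Z)(0)=(0,\mathbf 1_{B_1}).
\end{equation}
Iterate Duhamel's formula, and call $s$ the total time spent in the adult stage. This gives
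$$Z(t)\geq\int_0^te^{-\delta_Fs-a(t-s)}\sum_{n\geq1}\frac{(\beta b)^ns^n(t-s)^{n-1}}{n!\,(n-1)!}\;e^{sd_F\Delta}\mathbf 1_{B_1}\,ds.$$
Since $4^n(n!)^2\leq(2n+1)!$, the sum is at least $t^{-1}(\zeta^{-1}\sinh\zeta-1)$, where $\zeta=2\sqrt{\beta b\,s(t-s)}$. Choose $p\geq0$ with $H_1'(p)=v$ and let $\sigma$ be the maximizer in \eqref{eq:rayleigh}, so that $v=2d_Fp\sigma$. Restrict the integral to $s\in[\sigma t,\sigma t+1]$. Then $Z(t,x)\geq e^{-Jt-o(t)}$ as $t\to\infty$, uniformly for $|x|\leq v(t+1)+1$, where
$$J=\frac{v^2}{4d_F\sigma}+\sigma\delta_F+(1-\sigma)a-2\sqrt{\beta b\,\sigma(1-\sigma)}=pv-H_1(p)=L_1(v).$$

Now let $(\tilde Y,\tilde Z)$ solve \eqref{eq:lin} with $\beta$ replaced by $(1-\theta)\beta$ and $b$ by $(1-\theta)b\,\mathbf 1_{\{t\geq1,\,|x|<R_1\}}$. As $\theta\downarrow0$ and $R_1\uparrow\infty$, the continuous functions $\tilde Z(T,\cdot)$ increase to a continuous limit. This limit is at least $cZ(T-1,\cdot)$, with $c$ independent of $T$, because $\tilde Z(1)\geq c\mathbf 1_{B_1}$. Fix $T$ so large that
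$$cZ(T-1,x)\geq2e^{-T(L_1(v)+\eps)}\qquad\text{for }|x|\leq vT+1.$$
By Dini's theorem, we can then fix $\theta$ and $R_1$ such that $\tilde Z(T)\geq e^{-T(L_1(v)+\eps)}$ on this ball. Finally, fix $\eta_0$ with $\eta_0\tilde Y\leq\theta k_-$ on $[0,T]\times\R^N$.

On $[0,T]\times\R^N$, the differences $U:=E-\eta\tilde Y$ and $V:=F-\eta\tilde Z$ satisfy
$$\partial_tU\geq\beta\Big(1-\frac{\eta\tilde Y}{k}\Big)V-\Big(a+\frac{\beta F}{k}\Big)U,\qquad(\partial_t-d_F\Delta+\delta_F)V\geq b\,\Pi\,U.$$
They are non-negative at $t=0$, so $V\geq0$, which is the desired bound. For the last claim, Lemma~\ref{lem:males}\,i) with $s=0$ and \eqref{eq:flight} give $M\geq c\eta$ on $Q$. It suffices to take $c_1=\theta c/\gamma_s$.
\end{proof}

\begin{corol}\label{cor:escape}
Let $0\leq v<c^*$. There are $R_2,c_1,\eta_0,\eta_1>0$, depending only on $v$ and the parameters, with the following property. Suppose that $F(t_0)\geq\eta$ on $B_1(x_0)$ with $0<\eta\leq\eta_0$, and that, for some unit vector $\xi$,
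$$M_s(t_0+s,x)\leq c_1\eta\qquad\text{for }s\geq0,\ |x-x_0-vs\xi|\leq R_2.$$
Then $F(t_0+s)\geq\eta_1$ on $B_1(x_0+vs\xi)$ for all large $s$.
\end{corol}
\begin{proof}
The function $pv-H_1(p)$ is negative on $[0,\infty)$ and tends to $-\infty$, so $L_1(v)<0$. Use Lemma~\ref{lem:step} with $\eps=-L_1(v)/2$, and put $R_2:=R_1+vT$. By induction on $j$,
$$F(t_0+jT)\geq\min\{e^{j\eps T}\eta,\eta_0\}\quad\text{on }B_1(x_0+jvT\xi).$$
The minimum equals $\eta_0$ for large $j$. Intermediate times are covered by \eqref{eq:flight} with $s\in[T,2T]$.
\end{proof}

\begin{theo}\label{teo:failure}
Consider any outbreak and any control of order $\alpha$.
\begin{enumerate}[i)]
\item If $\alpha<\alpha^*(\rho_\xi)$ for some unit vector $\xi$, then
$$\liminf_{t\to\infty}F(t,vt\xi)>0\qquad\text{for all }v<c^*\text{ close enough to }c^*.$$
\item If $\rho>0$, $-\delta_s<\alpha\leq0$ and $\alpha<H_F(\mu_\rho(\alpha))$, there are $\eta_1>0$ and points $x_n$ with $|x_n|\to\infty$ such that, for each $n$, $F(t)\geq\eta_1$ on $B_1(x_n)$ for all large $t$. In particular $\|F(t)\|_1\to\infty$.
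\end{enumerate}
When $\alpha=0$, both statements also hold for every control with $P(u)<\infty$.
\end{theo}
\begin{proof}
i) Increasing $\alpha$ if necessary, we may assume $\alpha>-\delta_s$. Then $\alpha<G(\mu_{\rho_\xi}(\alpha))$. Take $\mu=0$ if $\rho_\xi=0$, and $\mu>0$ slightly below $\mu_{\rho_\xi}(\alpha)$ otherwise, so that
$$\alpha<H(\mu)\quad\text{and}\quad\alpha<c^*\mu.$$
By Lemma~\ref{lem:Msup}, for each $R'>0$ there is $C$ such that
\begin{equation}\label{eq:ray}
M_s(t,x)\leq Ce^{\alpha t-\mu r}\qquad\text{for }t\geq0,\ r\text{ large},\ |x-r\xi|\leq R'.
\end{equation}
The population escapes in two stages.

For the first stage, \eqref{eq:dual} and the continuity of $L$ provide $v_0>0$ and $\eps>0$ with
\begin{equation}\label{eq:v0}
\mu v_0-\alpha\geq L(v_0)+2\eps.
\end{equation}
Take $T,R_1,\theta,\eta_0$ from Lemma~\ref{lem:step} for the pair $(v_0,\eps)$. Since $L\geq L_0$, Lemma~\ref{lem:males}\,ii) and \eqref{eq:ray} give $M_s/M\leq Ce^{-\eps t}$ for $|x-v_0t\xi|\leq R_1+v_0T$ and large $t$. Hence $\Pi\geq1-\theta$ in this moving ball for $t\geq n_0T$, with $n_0$ a large integer. Put $t_n:=nT$. The function $F(t_{n_0})$ is positive and continuous, and $L\geq L_1$. Repeated use of Lemma~\ref{lem:step} therefore gives
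$$F(t_n)\geq f_n:=c\,e^{-t_n(L(v_0)+\eps)}\quad\text{on }B_1(v_0t_n\xi),\qquad n\geq n_0.$$
Here $c$ is chosen so that $f_{n_0}\leq\eta_0$, and $f_n$ decreases to $0$ because $L\geq L_0\geq\lambda_0$.

For the second stage, let $v\in[0,c^*)$ satisfy $\mu v\geq\alpha$. This holds for all $v$ close to $c^*$. Let $R_2$ be given by Corollary~\ref{cor:escape}. For $s\geq0$ and $|x-(v_0t_n+vs)\xi|\leq R_2$, \eqref{eq:ray} and \eqref{eq:v0} yield
$$M_s(t_n+s,x)\leq Ce^{(\alpha-\mu v_0)t_n+(\alpha-\mu v)s}\leq Ce^{-\eps t_n}f_n.$$
For large $n$, Corollary~\ref{cor:escape} thus applies at $(t_n,v_0t_n\xi)$ with $\eta=f_n$. So, for large $t$, we have $F(t)\geq\eta_1$ on a unit ball at a fixed distance from $vt\xi$. One more use of \eqref{eq:flight} proves i).

ii) Choose $0<\mu<\mu_\rho(\alpha)$ with $\alpha<H_F(\mu)$. Take points with $|x_n|\to\infty$ and $\dist(x_n,\omega)/|x_n|\to\rho$, and let $R_2$ be given by Corollary~\ref{cor:escape} for $v=0$. Put $t_n:=|x_n|/(2d_F\mu)$. By \eqref{eq:flight},
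$$F(1+t_n)\geq f_n:=c\,t_n^{-N/2}e^{H_F(\mu)t_n-\mu|x_n|}\quad\text{on }B_1(x_n).$$
The exponent equals $-\delta_Ft_n-\mu|x_n|/2$, so $f_n\to0$. As $\alpha\leq0$, Lemma~\ref{lem:Msup} gives, for large $n$,
$$M_s\leq Ce^{\alpha t_n-\mu|x_n|}=o(f_n)\quad\text{on }[1+t_n,\infty)\times B_{R_2}(x_n).$$
Corollary~\ref{cor:escape} applies for all large $n$, and we discard the other indices.

Finally, if $\alpha=0$ in i) then $\rho_\xi>0$. In both parts, therefore, the bound on $M_s$ was needed only where $\dist(x,\omega)\geq1$. There it also holds when $P(u)<\infty$.
\end{proof}

Theorems~\ref{teo:feedback} and~\ref{teo:failure} combine into our main result.

\begin{theo}\label{teo:main}
Consider \eqref{eq:model} under Assumption~\ref{ass:1}, with $\alpha^*$ and $\ell_*$ as in Proposition~\ref{prop:alpha}.
\begin{enumerate}[i)]
\item If $\rho\,\ell_*<\ell_s$, every outbreak is eradicated exponentially, with a finite total release, by a feedback \eqref{eq:feedback} with large enough gain.
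\item Let $\rho\,\ell_*>\ell_s$, and suppose that $\ell_F\geq\ell_M$ or that $\omega$ is regular. Then no outbreak is eradicated by a bounded control or by a control with finite production. In particular no finite total release suffices.
\item If $\omega$ is regular, the critical exponent of every outbreak is $\alpha^*(\rho)$.
\item If $\ell_F\geq\ell_M$, $\delta_F\leq\delta_M$ and $\rho\,\ell_F<\ell_s$, then, whether or not $\omega$ is regular, the critical exponent of every outbreak is
\begin{equation}\label{eq:explicit}
\alpha^*(\rho)=-\min\Big\{a,\ \frac{\delta_Fd_s-\rho^2\delta_sd_F}{d_s-\rho^2d_F}\Big\}.
\end{equation}
\end{enumerate}
\end{theo}
\begin{proof}
i) Here $\alpha^*(\rho)<0$. Apply Theorem~\ref{teo:feedback} with $\alpha\in(\alpha^*(\rho),0)$.

ii) If $\omega$ is regular, then $\alpha^*(\rho_\xi)>0$ for some $\xi$. If $\ell_F\geq\ell_M$, then $\ell_*=\ell_F$ and $H_F(\mu_\rho(0))=H_F(\rho/\ell_s)>0$. Apply the corresponding part of Theorem~\ref{teo:failure} with $\alpha=0$.

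iii) Combine Theorem~\ref{teo:feedback} with Theorem~\ref{teo:failure}\,i).

iv) For $0\leq p\leq1/\ell_F$ we have
$$H_M(p)=\delta_M(\ell_M^2p^2-1)\leq\delta_F(\ell_F^2p^2-1)=H_F(p)\leq0.$$
By \eqref{eq:sandwich}, $G=\max\{-a,H_F\}$ on this interval, which contains $\mu_\rho(\alpha)$ for $-\delta_s<\alpha\leq0$. Also $d_s>\rho^2d_F$, because $\rho\ell_F<\ell_s$ and $\delta_s>\delta_F$. Solving \eqref{eq:alpha} gives \eqref{eq:explicit}.

In view of Theorem~\ref{teo:feedback}, it remains to exclude orders $\alpha<\alpha^*(\rho)$. If $\alpha<\alpha^*(0)$, Theorem~\ref{teo:failure}\,i) applies with any $\xi$. Otherwise $\rho>0$ and $\alpha\geq-\lambda_0\geq-a$. Then $\alpha<H_F(\mu_\rho(\alpha))$, and Theorem~\ref{teo:failure}\,ii) applies.
\end{proof}

The escape in Theorem~\ref{teo:failure} passes through very low densities, where real females may fail to find a mate. The threshold keeps a meaning in that setting. Let us replace $\Pi$ by the Michaelis--Menten factor of \cite{AAC2},
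$$\Pi_h:=\frac{M}{M+\gamma_sM_s+h},\qquad h>0.$$
Let $\mathcal B(h)\in[0,\infty]$ be the infimum of the total releases that eradicate a given outbreak.

\begin{corol}\label{cor:allee}
Suppose that $\omega$ is regular, $\ell_F\geq\ell_M$ and $\int F_0>0$. If $\rho\ell_F<\ell_s$, then $\sup_{h>0}\mathcal B(h)<\infty$. If $\rho\ell_F>\ell_s$, then for every $\vartheta<\rho\ell_F/\ell_s-1$ one has $\mathcal B(h)\geq h^{-\vartheta}$ for all small $h$.
\end{corol}
\begin{proof}
Section~\ref{sec:control} uses $\Pi$ only through the bounds $0\leq\Pi\leq\min\{1,M/(\gamma_sM_s)\}$. So \eqref{eq:decay} holds uniformly in $h$, which proves the first claim.

For the second, Lemma~\ref{lem:step} and Corollary~\ref{cor:escape} hold, with the same proofs, when $M_s$ is replaced by $M_s+h/\gamma_s$. Use the corollary with $v=0$. Take $\xi$ with $\rho_\xi=\rho$, and numbers $1/\ell_F<p<\mu<\rho/\ell_s$. Since $\int F_0>0$, we have $F(1)\geq c$ on $B_1(0)$, uniformly in $h$ and $u$. For large $r$, \eqref{eq:flight} with $s=r\ell_F/(2d_F)$ and Lemma~\ref{lem:Msup} give
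$$F(1+s)\geq e^{-pr}\ \text{ on }B_1(r\xi),\qquad M_s\leq CP(u)e^{-\mu r}\ \text{ on }[0,\infty)\times B_{R_2}(r\xi).$$
For small $h$, define $r$ by $c_1e^{-pr}=2h/\gamma_s$. The corollary then rules out eradication unless $CP(u)e^{-\mu r}>h/\gamma_s$. Hence $\mathcal B(h)\geq ch^{1-\mu/p}$, and $\mu/p$ can be taken arbitrarily close to $\rho\ell_F/\ell_s$.
\end{proof}

\section{A numerical example}\label{sec:example}
We evaluate \eqref{eq:alpha} for the daily rates used in \cite{CR}:
$$\beta=10,\ \ \nu_E=0.005,\ \ \nu=0.49,\ \ \delta_E=0.03,\ \ \delta_M=0.1,\ \ \delta_F=0.04,\ \ \delta_s=0.12.$$
We take $N=2$ and give all adults the same diffusivity $d$, whose value does not affect $\alpha^*$. Then $H=\max\{-a,H_F\}$, $(c^*)^2\simeq0.294\,d$, and
$$\ell_s/\ell_*=\ell_s/\ell_F=1/\sqrt3\simeq0.577.$$
Let $\omega$ consist of $n\geq2$ half-infinite straight roads of any fixed width, leaving a common point at equal angles. This set is regular, with $\rho=\sin(\pi/n)$.

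\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$\omega$ & bounded & $n=3$ & $n=4$ & $n=5$ & $n=6$ & $n=8$ & $\R^2$\\
\hline
$\rho$ & $1$ & $0.866$ & $0.707$ & $0.588$ & $0.5$ & $0.383$ & $0$\\
\hline
$\alpha^*$ & $0.39$ & $0.2$ & $0.04$ & $0.0022$ & $-0.013$ & $-0.026$ & $-0.035$\\
\hline
\end{tabular}
\caption{Critical exponent, per day, for several release sets}\label{tab:roads}
\end{table}

Table~\ref{tab:roads} shows that six roads allow every outbreak to be eradicated with a finite total release, while five roads allow this for none. Six is also the least number for any choice of angles, since with five roads or fewer some gap has opening at least $2\pi/5$. From a bounded set, even one that covers the initial outbreak with a wide margin, the critical growth rate corresponds to doubling the releases about every $1.8$ days.

\section{Conclusions and discussion}\label{sec:conclusion}
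In an unbounded habitat, eradication with finitely many sterile males depends on a comparison between the gaps of the release set and the dispersal lengths. If $\rho\ell_*<\ell_s$, one trap and any sampling period are enough, whatever the heterogeneous capacity $k$. If $\rho\ell_*>\ell_s$, under the hypotheses of Theorem~\ref{teo:main}\,ii), no finite production and no gain in competitiveness can compensate. One must then enlarge the release set, or improve the survival or mobility of the sterile males. With the weak Allee effect of Corollary~\ref{cor:allee}, the same threshold separates a bounded cost from one that grows at least like a power of $1/h$.

Some questions are not settled here. The cases $\rho\ell_*=\ell_s$ and $\alpha=\alpha^*(\rho)$ require finer than exponential estimates. When $\ell_M>\ell_F$ and $\omega$ is not regular, our results leave a gap, contained in the range $\rho\ell_F\leq\ell_s\leq\rho\ell_*$. The feedback is semiglobal: its gain is independent of the amplitude of the outbreak, but depends on the radius of its support and on $\|X_0\|_\infty/\|X_0\|_1$. Finally, it would be of interest to find the corresponding threshold when diffusivities and death rates vary in space.

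\end{document}
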